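# On the Speed of Convergence of Incremental Knowledge Base Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ripple Down Rules repairs a knowledge base by splitting the one rule that has just failed. Cao, Martin and Compton proved that this process converges if the expert keeps to a finite set of attributes, and left mind change bounds and speed of convergence for further work. In this paper, we remove the finiteness assumption and determine the worst-case cost of local repair. Suppose that a class of targets has ordinal mistake bound $\lambda+d$ when the knowledge base can be rebuilt at will, where $\lambda$ is zero or a limit ordinal and $d$ is finite. We show that local repair converges with mind change bound $\lambda+2^{d+1}-1$, and that this is optimal for every countable $\lambda$ and every $d$. Finding one relevant attribute among $n$ takes exactly $n$ revisions in the worst case. For fixed $r$, disjunctive normal forms of width $r$ with $2r-1$ relevant attributes take $n^{r-o(1)}$ revisions, although $O(\log n)$ mistakes suffice with rebuilding.

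## 1 Introduction

An expert who maintains a knowledge-based system usually meets its defects one case at a time. Ripple Down Rules (RDR) [6] is designed for this situation. A misclassified case leads to an exception to the responsible rule, and all other rules stay as they are. Each repair is therefore safe, but the same piece of knowledge may have to be entered in many places. This repetition has been measured with simulated experts [7], and conditions for convergence have been analysed by Beydoun and Hoffmann [2].

Cao, Martin and Compton [5] placed RDR in Gold's model of learning in the limit [10]. Their main theorem says that the knowledge bases converge whenever all conditions supplied by the expert are built from one finite set $A$ of atoms. The underlying counting argument allows $2^{|A|}$ revisions. It does not say how to choose the conditions, or how much a good choice can save.

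In this paper, we answer these questions by comparing RDR with a learner that may replace its whole hypothesis after each mistake [14].

- **Theorem 1** characterises the classes of targets, over infinitely many atoms, on which RDR has an ordinal mind change bound. It converts an unrestricted bound $\lambda+d$ into the bound $\lambda+2^{d+1}-1$, using a strategy that also converges on all targets outside the class. The conversion cannot be improved by even one revision.
- **Theorem 2** shows that few relevant attributes do not ensure fast convergence. For fixed $r$, targets expressible with $2r$ rules can force $n^{r-o(1)}$ revisions when $n$ attributes are available. The exponent $r$ is optimal for the class considered.

The lower bounds allow conditions of any size and unlimited computation. The finite ones also hold for randomised experts.

Section 2 illustrates the cost of local repair. Section 3 sets up the framework. Section 4 proves the results and compares them with related work, and Section 5 concludes.

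## 2 Ripple Down Rules

An RDR tree can be read as a set of rules of which exactly one applies to any given case [5]. Adding an exception replaces a rule by two rules with opposite conclusions.

Suppose that the urgency of a report is determined by a single attribute, either *fever* or *rash*, and that all reports are initially classified as urgent. A report with neither attribute turns out not to be urgent. If the expert selects *fever* as the differentiating condition, the rules become

$$\text{fever}\to\text{urgent},\qquad \text{not fever}\to\text{not urgent}.$$

Next comes a report with fever alone, which is not urgent either. The expert now knows that the right attribute is *rash*, but can repair only the first rule. The second must fail before it can be repaired, and the process ends with four rules.

A cautious expert would have selected *fever or rash*, and ended with three. With many candidate attributes, however, the cautious expert may eliminate only one per revision. A bold expert who follows the majority of the candidates eliminates them quickly, but creates rules that all need repair later. We will see that no compromise between these policies avoids the cost.

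## 3 The Formal Discovery Framework

We use the scenario of [5], adding the notions needed to count revisions. Logarithms are in base 2.

### 3.1 Basic Concepts

Formulas are built from atoms $a_0,a_1,\ldots$ A *data case* $x$ is a finite set of natural numbers, listing the atoms that are true. We write $\phi(x)\in\{0,1\}$ for the value of a formula $\phi$ on $x$. The *domain* $X$ is the set of data cases that may be presented. Unless stated otherwise, it contains all of them.

A *knowledge base* is a finite set of rules $(\alpha,b)$, with $\alpha$ a formula and $b\in\{0,1\}$, such that every data case satisfies the condition of exactly one rule. A *history* is a finite sequence of data cases labelled according to some formula. Given a class $H$ of formulas and a history $\sigma$, we denote by $H_\sigma$ the set of members of $H$ that agree with $\sigma$.

The first definition measures the difficulty of a class when rebuilding is allowed.

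**Definition 1.** *A nonempty class $V$ has* rank at most *an ordinal $\beta$ iff there is a formula $g$ such that for every $x\in X$, the class $\{\phi\in V:\phi(x)\ne g(x)\}$ is empty or has rank at most some ordinal smaller than $\beta$. The least such $\beta$, if any, is denoted by $\mathrm{rk}(V)$, and a corresponding $g$ is called a* witness *for $V$.*

For finite classes this is the Littlestone dimension [14]. In general it is a variant of the ordinal dimension of [4] in which predictions must be given by formulas.

Consider any learner that conjectures a formula after each history. A *counter* for it on $H$ assigns an ordinal $o(\sigma)$ to each history with $H_\sigma\neq\emptyset$. The ordinal must never increase when the history is extended, and must decrease whenever the new case is misclassified. Such counters go back to Freivalds and Smith [9].

**Lemma 1.**

1. *If $\emptyset\ne W\subseteq V$ and $V$ has a rank, then $\mathrm{rk}(W)\le\mathrm{rk}(V)$.*
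2. *A witness for $H_\sigma$ agrees with $\sigma$.*
3. *Every counter on $H$ satisfies $o(\sigma)\ge\mathrm{rk}(H_\sigma)$.*

*Proof.* The first claim follows by induction on $\mathrm{rk}(V)$, using a witness for $V$ as the formula for $W$. If a witness for $H_\sigma$ disagreed with $\sigma$ at $x$, then all members of $H_\sigma$ would disagree with it at $x$, giving $\mathrm{rk}(H_\sigma)<\mathrm{rk}(H_\sigma)$. The third claim follows by induction on $o(\sigma)$, taking the learner's conjecture for $g$. ∎

Conversely, $\mathrm{rk}(H_\sigma)$ is a counter for the learner that conjectures a witness for $H_\sigma$. Hence $\mathrm{rk}(H)$ is the optimal ordinal mistake bound with rebuilding.

### 3.2 The Discovery Scenario

The initial knowledge base is $\{(\top,1)\}$, and the following steps are repeated.

1. The user presents a case $x$, and the system finds the rule $(\alpha,b)$ that applies.
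2. The expert obtains the value of the target formula on $x$. If it is $b$, nothing changes.
3. Otherwise there is a *revision*. The expert chooses a formula $\delta$, and the rule is replaced by $(\alpha\wedge\delta,b)$ and $(\alpha\wedge\neg\delta,1-b)$. The result must classify $x$ and all earlier cases correctly.

A *strategy* chooses $\delta$ as a function of the history. It may be tailored to a known class of targets, but it learns about the actual target only through the cases presented. The knowledge bases *converge* iff there are finitely many revisions. If every case is eventually presented, the limit is then correct [5, Proposition 2].

**Definition 2.** *The* mind change bound *$\mathrm{rev}(H)$ is the least initial value of a counter on $H$ for the knowledge bases produced by some strategy, if such a counter exists.*

When finite, $\mathrm{rev}(H)$ is the optimal worst-case number of revisions. By Lemma 1, $\mathrm{rk}(H)\le\mathrm{rev}(H)$.

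Our lower bounds use only the fact that revisions refine a partition. The next definition isolates this feature.

**Definition 3.** *Let $G$ be a finite indexed family of functions from a finite set $\Omega$ to $\{0,1\}$. A* schedule *for $G$ is a random finite sequence of announcements, with finitely many possible outcomes. The announcements made so far determine a nonempty subfamily of* live *functions, which can only shrink. Two points are* opposed *iff all live functions map one of them to 0 and the other to 1.*

*A* refiner *on $S\subseteq\Omega$ starts from the trivial partition of $S$. After each announcement it refines its partition, as a function of the announcements so far, so that no cell contains opposed points. Its* cost *is the expected final number of nonempty cells.*

**Lemma 2.** *Suppose that there are maps $x\mapsto\hat x$ from $\Omega$ to $X$ and $h\mapsto\hat h$ from $G$ to $H$ with $\hat h(\hat x)=h(x)$. Suppose also that for some schedule, every refiner on $\Omega$ has cost at least $B$. Then every strategy, even a randomised one, makes at least $B-1$ revisions in expectation on some fixed history that consists of cases $\hat x$ and agrees with some $\hat h$.*

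*Proof.* After each announcement, present in a fixed order all $\hat x$ such that the live functions agree on $x$, labelled with their common value. The resulting history depends only on the announcements, and agrees with $\hat h$ for any $h$ that is live at the end.

Fix the random choices of the strategy. After each batch, partition $\Omega$ according to the rule that applies to $\hat x$. All presented cases are classified correctly, so this defines a refiner. Its number of cells is at most one more than the number of revisions. Now average over the random choices, and select an outcome of the schedule for which the expected number of revisions is largest. ∎

## 4 Convergence Properties

### 4.1 One Relevant Attribute

We need a measure of the uncertainty in a rule that cannot be reduced by splitting the rule. Let $I$ be finite, $C\subseteq\{0,1\}^I$ and $U\subseteq I$. Recall that $C$ *shatters* $W\subseteq I$ iff every member of $\{0,1\}^W$ is the restriction of a member of $C$. Let $f_s$ be the fraction of the $s$-element subsets of $U$ that $C$ shatters, and set

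$$\rho(C,U)=\sum_{s=0}^{|U|}f_s .$$

This is the Lubell mass [17] of the family of shattered sets. It equals the expected number of shattered initial segments, including the empty one, of a random ordering of $U$. The first claim below is an averaged counterpart of the classical bound on the VC dimension of a union of two classes (see [8]).

**Lemma 3.**

1. *$\rho(A\cup B,U)\le\rho(A,U)+\rho(B,U)$.*
2. *For nonempty $U$, the average of $\rho(C,U\setminus\{i\})$ over $i\in U$ is $\rho(C,U)-1$ if $C$ shatters $U$, and $\rho(C,U)$ otherwise.*
3. *If $|I|=m$, then $\rho(C,I)\ge\frac{m+1}{2}\cdot\frac{|C|}{2^m}$.*

*Proof.* For the first claim, assume $A\cup B\neq\emptyset$ and order $U$ at random. Let $W$ be the longest initial segment shattered by $A\cup B$, and let $w=|W|$. Permuting the first $w$ positions does not change $W$. So conditionally on the set $W$, its ordering is uniform.

For each $s\in\{0,\ldots,w\}$, either $A$ shatters the first $s$ elements of $W$ or $B$ shatters the last $w-s$. Otherwise the two missing patterns would combine into a pattern on $W$ missing from $A\cup B$. The last $w-s$ elements have the same conditional distribution as the first $w-s$. Summing over $s$, the conditional expected numbers of initial segments shattered by $A$ and by $B$ add up to at least $w+1$. Since $\mathbb E[w+1]=\rho(A\cup B,U)$, the claim follows.

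For the second claim, deleting a random element preserves the expectation of $f_s$ for $s<|U|$, and removes the term $f_{|U|}$.

For the third, we use Pajor's form of the Sauer–Shelah lemma: $C$ shatters at least $|C|$ subsets of $I$ [18]. The $f_s$ are nonincreasing, so $f_s\le\rho(C,I)/(s+1)$. Hence

$$|C|\le\sum_s\binom ms f_s\le\rho(C,I)\sum_s\binom ms\frac1{s+1}\le\rho(C,I)\,\frac{2^{m+1}}{m+1}.\qquad∎$$

A *random elimination* of an $m$-element set $I$ is a chain $I=U_1\supset\cdots\supset U_m$ obtained by deleting one uniformly chosen element at a time.

**Lemma 4.** *Let $P_1,\ldots,P_m$ be successively finer partitions of $S\subseteq\{0,1\}^I$, where $P_t$ is determined by the first $t$ sets of a random elimination. Let $s_t$ be the number of cells of $P_t$ that shatter $U_t$. Then*

$$\mathbb E\Big[|P_m|+\sum_{t=1}^m s_t\Big]\ge\rho(S,I).$$

*Proof.* Put $R_t=\sum_{C\in P_t}\rho(C,U_t)$. The first claim of Lemma 3 gives $R_1\ge\rho(S,I)$ and $R_{t+1}\ge\sum_{C\in P_t}\rho(C,U_{t+1})$. The second then gives $\mathbb E R_{t+1}\ge\mathbb E[R_t-s_t]$. As $U_m$ is a singleton, $R_m=|P_m|+s_m$. ∎

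We can now settle the example of Section 2.

**Proposition 1.** *For all $n\ge1$, $\mathrm{rev}(\{a_1,\ldots,a_n\})=n$. The lower bound also holds in expectation for randomised strategies.*

*Proof.* Let $\Omega=\{0,1\}^n$, and let $G$ consist of the $n$ coordinate functions. Announce a random elimination, the live coordinates being those in $U_t$. A cell that shatters $U_t$ contains opposed points, so every refiner has $s_t=0$ for all $t$. By Lemma 4, its cost is at least $\rho(\Omega,\{1,\ldots,n\})=n+1$. Lemma 2 gives the lower bound.

For the upper bound, always choose for $\delta$ the disjunction of those $a_i$ that are false in all negative cases seen. Only the unique positive rule can fail. Each revision after the first removes an atom from the disjunction, and the target is never removed. ∎

### 4.2 The Optimal Mind Change Bound

**Theorem 1.** *Let $H$ be a nonempty class of formulas. Let $\lambda$ range over zero and the limit ordinals, and $d$ over $\mathbb N$.*

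1. *The following are equivalent:*
   - *$\mathrm{rev}(H)$ exists;*
   - *$\mathrm{rk}(H)$ exists;*
   - *every $f:X\to\{0,1\}$ that agrees on each finite subset of $X$ with some member of $H$ is defined by a formula.*
2. *If $\mathrm{rk}(H)=\lambda+d$, then*
$$\lambda+d\le\mathrm{rev}(H)\le\lambda+2^{d+1}-1.$$
*The upper bound is achieved by a strategy that converges on every sequence of data and every target formula, whether or not it belongs to $H$.*
3. *On the domain of all data cases, for every countable $\lambda$ and every $d$, some class has rank $\lambda+d$ and mind change bound $\lambda+2^{d+1}-1$.*

*Proof.* **Claim 2.** The lower bound has already been observed. For the upper bound, associate a formula $g_\sigma$ with each history $\sigma$. If $H_\sigma\ne\emptyset$, it is a witness for $H_\sigma$. Otherwise it is the first formula that agrees with $\sigma$ in a fixed enumeration of all formulas, as in [10]. In both cases $g_\sigma$ agrees with $\sigma$.

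When a rule $(\alpha,b)$ fails on the last case of $\sigma$, choose $\delta=g_\sigma$ if $b=1$, and $\delta=\neg g_\sigma$ if $b=0$. Both new rules agree with $g_\sigma$ wherever they apply, so the revision is legitimate.

Suppose that $H_\sigma\neq\emptyset$, and write $\mathrm{rk}(H_\sigma)=\eta+e$, with $\eta$ zero or a limit and $e$ finite. Call a rule *fresh* iff it was created from some $g_\tau$ with $\mathrm{rk}(H_\tau)=\mathrm{rk}(H_\sigma)$. All other rules, including the initial one, are *stale*. By Definition 1 and Lemma 1, the failure of a fresh rule lowers the rank.

Give weight $2^e-1$ to fresh rules and $2^{e+1}-1$ to stale rules. Let $o(\sigma)$ be $\eta$ plus the total weight, so that the initial value is $\lambda+2^{d+1}-1$. A further case consistent with $H_\sigma$ has one of three effects.

- The rank is unchanged. Without a revision, $o$ is unchanged. A revision replaces a stale rule by two fresh ones, and lowers $o$ by one.
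- The rank becomes $\eta+e'$ with $e'<e$. Each untouched rule now has weight $2^{e'+1}-1\le2^e-1$, which is no more than before. A revised rule is replaced by rules of total weight $2^{e'+1}-2<2^e-1$.
- The rank falls below $\eta$. Then $\eta$ is a limit, and $o$ also falls below $\eta$.

So $o$ is a counter. In particular, the knowledge bases converge if $H_\sigma$ never becomes empty. If it does become empty, then $g_\sigma$ is eventually constant, since the target occurs in the enumeration. Rules created after that point never fail, and each of the finitely many older rules is replaced at most once.

**Claim 1.** The first two conditions are equivalent by Lemma 1 and Claim 2.

Suppose that $H$ has a rank, and that $f$ agrees with a member of $H$ on each finite set but is not defined by a formula. Given a history $\sigma$ labelled by $f$, append a case on which $f$ differs from a witness for $H_\sigma$, again labelled by $f$. The class $H_\sigma$ remains nonempty and its rank decreases. Iterating gives an infinite descending sequence of ordinals, which is impossible.

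Conversely, suppose that $H$ has no rank, and enumerate all formulas as $g_0,g_1,\ldots$ If a nonempty class $V$ has no rank, then for every $g$ there is an $x$ such that $\{\phi\in V:\phi(x)\ne g(x)\}$ is nonempty and has no rank. We thus obtain nonempty classes $H\supseteq V_0\supseteq V_1\supseteq\cdots$ and cases $x_i$ such that all members of $V_i$ differ from $g_i$ at $x_i$. By compactness of $\{0,1\}^X$, some $f$ lies in the closure of every $V_i$. It agrees with a member of $H$ on each finite set, and differs from every $g_i$.

**Claim 3.** Put $n=2^{d+1}-1$. Let $T$ be the countable set of finite sequences

$$t=((\beta_1,b_1),\ldots,(\beta_k,b_k))\quad\text{with}\quad\lambda>\beta_1>\cdots>\beta_k,\quad b_i\in\{0,1\}.$$

Set $\mathrm{ht}(t)=\beta_k$, and give the empty sequence height $\lambda$. For nonempty $t$, choose pairwise incompatible satisfiable formulas $\chi_t$ over $a_{n+1},a_{n+2},\ldots$ For instance, $\chi_t$ can specify which of these atoms is the first true one. Let $\psi_t$ be the disjunction of the $\chi_{t'}$ over all nonempty prefixes $t'$ of $t$. For nonempty $U\subseteq\{1,\ldots,n\}$, define

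$$H(U,t)=\{(a_0\wedge a_i)\vee(\neg a_0\wedge\psi_{t'}): i\in U,\ t\text{ is a prefix of }t'\in T\}.$$

We show that

$$\mathrm{ht}(t)\le\mathrm{rk}(H(U,t))\le\mathrm{ht}(t)+\lfloor\log|U|\rfloor.\tag{1}$$

The upper bound is proved by induction on the right-hand side. Let $g$ follow the majority of the $a_i$, $i\in U$, when $a_0$ is true, and follow $\psi_t$ otherwise. On a case satisfying $a_0$, the members that disagree with $g$ lie in some $H(U',t)$ with $|U'|\le|U|/2$. On any other case, they lie in some $H(U,t'')$ with $t''$ a proper extension of $t$. If there are any such members, the bound decreases either way.

The lower bound is proved by induction on $\mathrm{ht}(t)$. Given $\beta<\mathrm{ht}(t)$, let $t_0$ and $t_1$ extend $t$ by $(\beta,0)$ and $(\beta,1)$. A case satisfying $\neg a_0\wedge\chi_{t_0}$ is positive throughout $H(U,t_0)$ and negative throughout $H(U,t_1)$. Every formula disagrees there with all of one of these classes, so $\mathrm{rk}(H(U,t))>\beta$.

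Now take $H=H(\{1,\ldots,n\},\emptyset)$, and any strategy with a counter $o$ on $H$. Apply Lemma 2 to the schedule of Proposition 1, using cases in which $a_0$ is true. We obtain a history $\sigma$ with at least $n$ revisions such that $H_\sigma\supseteq H(\{i\},\emptyset)$ for some $i$. By (1) and Lemma 1, $o(\sigma)\ge\lambda$. Hence $\mathrm{rev}(H)\ge\lambda+n$.

Finally, (1) gives $\mathrm{rk}(H)=\lambda+d'$ for some $d'\le d$. Claim 2 then forces $d'=d$ and $\mathrm{rev}(H)=\lambda+n$. ∎

A class over finitely many atoms defines finitely many functions, and so satisfies the condition in Claim 1. That claim is a form of the known link between ordinal mind change bounds and confident learning [20]. Claims 2 and 3 are specific to local repair: in the worst case it exponentiates the finite part of the bound, and it never changes the limit part.

### 4.3 Several Relevant Attributes

A cost linear in the number of attributes might be acceptable. We now show that the costs of different relevant attributes can multiply.

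The construction chains together copies of the problem of Proposition 1. A point reaches a later copy only through a *pointer*. A refiner can postpone a split as long as one of the pointers might belong to the target. We provide pointers of all lengths, and rule out longer ones at a higher frequency. Waiting for a pointer then produces many separate cells, each of which faces the copy reached through the next longer pointer.

Fix $r,\kappa\ge1$, and put $M=r\kappa$ and $\theta=1/(18M)$. For $0\le L\le M$, write

$$L=j\kappa+\ell,\qquad j=j(L)=\max(0,\lceil L/\kappa\rceil-1),$$

so that $0\le\ell\le\kappa$. Put $I=\{0,1\}^\ell$. If $j\ge1$, also put $D=j\kappa-1$ and $Q_c=\{0,1\}^{\ell+c+1}$ for $0\le c\le D$.

*Layer $L$* consists of a vector $z\in\{0,1\}^I$ and, if $j\ge1$, a tuple of pointers $p\in Q_0\times\cdots\times Q_D$. A point of $\Omega_L$ specifies layers $0,\ldots,L$. We write it as $(z,p,y)$, where $y$ comprises the layers below $L$. The uniform probability measure on any of these sets is denoted by $\mu$.

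**Definition 4.** *The family $G_L$ of functions on $\Omega_L$ is defined by induction. If $j=0$, it consists of the functions $z_i$, $i\in I$. Otherwise it has a member for each tuple $(i,b,c,q,h')$ with $i\in I$, $b\in\{0,1\}$, $0\le c\le D$, $q\in Q_c$ and $h'\in G_{D-c}$, namely*

$$h(z,p,y)=\begin{cases}h'(y)&\text{if }z_i=b\text{ and }p_c=q,\\ z_i&\text{otherwise.}\end{cases}$$

Here $h'$ reads only layers $0,\ldots,D-c$. Note that $j(D-c)\le j-1$.

**Proposition 2.** *For every $L\le M$, there is a schedule for $G_L$ such that every refiner on any $S\subseteq\Omega_L$ has cost at least $2^{L-1}\theta^{j(L)}\mu(S)$.*

*Proof.* We use induction on $L$. Put $m=2^\ell$. If $j=0$, announce a random elimination of $I$, and fix a $y$ over which $S$ has density at least $\mu(S)$. On this fibre no cell can shatter the set of live coordinates. Lemmas 3 and 4 then give cost at least $m\mu(S)/2$, as required. Assume from now on that $j\ge1$.

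*The schedule.* Take $m$ complete binary trees, each with depths $0,\ldots,D$. Together they have $m2^c=|Q_c|/2$ nodes of depth $c$. Choose the following independently:

- a random elimination $U_1\supset\cdots\supset U_m$ of $I$;
- for each $c$, a uniformly random injection into $Q_c$ of the nodes of depth $c$ together with one extra symbol.

Denote by $\pi(v)$ the image of node $v$, and by $p^*_c$ the image of the extra symbol. The tuple $p^*=(p^*_0,\ldots,p_D^*)$ is uniformly distributed.

In round $t=1,\ldots,m$, visit the nodes of the $t$-th tree in preorder. At node $v$, announce $U_t$ and $\pi(v)$. A function $(i,b,c,q,h')$ is live iff $i\in U_t$ and $q$ has not been announced at a node of depth $c$. Some functions always remain live, since $p^*_c$ is not announced at any node.

After round $m$, let $U_m=\{i\}$. Choose $c$ and $b$ uniformly and independently, and announce $(i,b,c,p_c^*)$. Keep only the functions with these first four components, and run an independent copy of the schedule for $G_{D-c}$ on the last component.

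Fix a refiner on $S$, and let $\Phi$ be its cost. Let $N_c(y)$ be the number of cells at the end of round $m$ that contain a point $(z,p,y)$ with $p_c=p^*_c$. Let $N_c$ be the expectation of $N_c(y)$ over the schedule and a uniform $y$, and put $\Sigma=\sum_{c=0}^D2^{-c}N_c$.

*The cost after round $m$.* Condition on all choices up to and including $c$ and $b$. For each cell $C$ present at the end of round $m$, take its points with $z_i=b$ and $p_c=p_c^*$, and let $C'$ be their projection to $\Omega_{D-c}$. Select one such preimage of each point of $C'$. On the selected points, each live function equals its component $h'$. The later partitions therefore induce a refiner on $C'$.

By induction, $C$ is eventually divided into at least $2^{D-c-1}\theta^{j-1}\mu(C')$ cells in expectation. For given $c$, the sum of $\mu(C')$ over all $C$ and both values of $b$ is at least the average of $N_c(y)$ over $y$. As there are $2(D+1)$ choices of $(c,b)$,

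$$\Phi\ \ge\ \frac{2^D\theta^{j-1}}{4(D+1)}\,\Sigma.\tag{2}$$

*Postponed splits.* Fix $y$, and let $\mu_y$ be the density of $S$ over $y$. For each tuple $p$, the refiner induces partitions of $S(p)=\{z:(z,p,y)\in S\}$.

Consider the cells of $S(p)$ that are present just before round $t$ and shatter $U_t$. In each of them, take the lexicographically first $z^0$ that is 0 throughout $U_t$, and the first $z^1$ that is 1 throughout $U_t$. Call $\{(z^0,p,y),(z^1,p,y)\}$ a *$t$-pair of $p$*, and let $\Delta_t(p)$ be the number of such pairs. Distinct $t$-pairs of $p$ lie in distinct cells just before round $t$.

Condition on the injections, and apply Lemma 4 to the partitions $P_t$ of $S(p^*)$ at the ends of the rounds. A cell that shatters $U_t$ also shatters $U_{t+1}$, so $s_t\le\Delta_{t+1}(p^*)$ for $t<m$. Moreover, $s_m\le|P_m|\le N_0(y)$. Using the third claim of Lemma 3 and the uniformity of $p^*$, we obtain

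$$\frac{m\mu_y}2\ \le\ 2\,\mathbb E N_0(y)+\sum_{t=1}^m\mathbb E\Delta_t(p^*).\tag{3}$$

*Exchanging pointers.* We bound the last sum by a hybrid argument. Let $v$ be a node of depth $c$ in tree $t$. Define $p^v$ from $p^*$ by replacing coordinates $0,\ldots,c$ with the values of $\pi$ along the path from the root to $v$. The *interval* of $v$ consists of the visits to $v$ and its descendants. Define two counts:

- $A_v(p)$ is the number of $t$-pairs of $p$ whose two points still share a cell just before $v$ is visited;
- $B_v$ is the number of $t$-pairs of $p^v$ that become separated during the interval of $v$.

The function $p\mapsto A_v(p)$ is determined by $U_1,\ldots,U_t$ and the values of $\pi$ at nodes visited before $v$. Exchanging $\pi(v)$ with $p_c^*$ leaves this function unchanged and preserves the distribution of the injections. Hence

$$\mathbb EA_v(p^v)=\begin{cases}\mathbb E\Delta_t(p^*)&\text{if $v$ is the root,}\\ \mathbb EA_v(p^u)&\text{if $v$ has parent $u$.}\end{cases}\tag{4}$$

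If $v$ is a child of $u$, then $A_u(p^u)\le B_u+A_v(p^u)$. Indeed, a pair that is together just before $u$ is either still together just before $v$, or has been separated within the interval of $u$. Applying (4) and averaging over the children $v_0,v_1$ of $u$ gives

$$\mathbb EA_u(p^u)\le\mathbb EB_u+\tfrac12\mathbb EA_{v_0}(p^{v_0})+\tfrac12\mathbb EA_{v_1}(p^{v_1}).$$

When a leaf $v$ is visited, every coordinate of $p^v$ has been announced. Each live function then maps $(z,p^v,y)$ to $z_i$, where $i\in U_t$ is its first component. So the two points of every $t$-pair of $p^v$ are opposed, and $A_v(p^v)=B_v$. Expanding from the roots to the leaves, we get

$$\sum_{t=1}^m\mathbb E\Delta_t(p^*)\le\sum_{c=0}^D2^{-c}\,\mathbb E\sum_{v\text{ of depth }c}B_v.\tag{5}$$

*Counting cells.* Let $v$ have depth $c<D$. The pairs of $p^v$ lie in $\{(z,p,y)\in S:p_{c+1}=p^*_{c+1}\}$, and distinct pairs lie in distinct cells. So the number of cells meeting this set grows by at least $B_v$ during the interval of $v$. Intervals of nodes of equal depth are disjoint. Hence the inner sum in (5) is at most $N_{c+1}(y)$. For $c=D$, the same reasoning bounds it by the final number of cells.

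Substituting into (3) and averaging over $y$ gives

$$\frac{m\mu(S)}2\le2\Sigma+2^{-D}\Phi .$$

Multiply by $2^D$, and use (2), $m2^D=2^{L-1}$ and $D+1\le M$:

$$2^{L-2}\mu(S)\le\big(8M\theta^{1-j}+1\big)\Phi\le9M\theta^{1-j}\Phi .$$

This is $\Phi\ge2^{L-1}\theta^j\mu(S)$. ∎

It remains to express the members of $G_M$ with few attributes. A *test* is one of the following conditions on $\Omega_M$:

- "$z_i=1$" in a given layer, whose *length* is that of the string $i$;
- "a given segment of a given pointer equals the nonempty string $w$", whose length is that of $w$;
- the condition that always holds, of length 0.

A *feature* is a Boolean function of two tests whose lengths add up to at most $\kappa$. There are at most $(M+1+M^3)2^e\le3M^32^e$ tests of length $e$. The number of features is therefore at most

$$16\cdot9M^6(\kappa+1)2^{\kappa+1}\le576M^72^\kappa.\tag{6}$$

A *$j$-list* is a decision list [19] of the form "if $f_1$ then $b_1$, else … if $f_k$ then $b_k$, else the value of $f$". Here $f_1,\ldots,f_k,f$ are features, and each of 0 and 1 occurs at most $j$ times among $b_1,\ldots,b_k$.

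**Lemma 5.** *Let $L=j\kappa+\ell$ as above, $h\in G_L$ and $b_0\in\{0,1\}$. Let $T$ be a test of length at most $\kappa-\ell$. Then the function "if $T$ fails then $b_0$, else $h$" is computed by a $j$-list.*

*Proof.* We use induction on $L$. If $j=0$, the function is itself a feature. Otherwise let $h=(i,b,c,q,h')$, and write $D-c=j'\kappa+\ell'$ with $j'=j(D-c)$. The length of $q$ is

$$L-(D-c)=\ell+(j-1-j')\kappa+(\kappa-\ell').$$

So "$p_c=q$" is the conjunction of a test $T_1$ of length $\ell$, of $j-1-j'$ middle tests of length $\kappa$, and of a test $T'$ of length $\kappa-\ell'$. Begin the list with the following two rules, whose conditions are features:

$$\begin{array}{lll}
\neg T\vee(z_i\ne b)\to1-b,\quad&\neg T_1\to b&\quad\text{if }b_0=1-b;\\
T\wedge(z_i\ne b)\to1-b,\quad&\neg T\vee\neg T_1\to b&\quad\text{if }b_0=b.
\end{array}$$

For each middle test, add a rule that concludes $b$ when the test fails. End with the $j'$-list for "if $T'$ fails then $b$, else $h'$". This computes the required function, and each conclusion occurs at most $1+(j-1-j')+j'=j$ times. ∎

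Let $\mathcal D_{n,r}$ be the class of formulas in disjunctive normal form over $a_1,\ldots,a_n$ that have at most $r$ literals per term and mention at most $2r-1$ atoms altogether.

**Theorem 2.** *Let $r\ge1$ and $n\ge2$ satisfy $n\ge(4r\log n)^8$. Then*

$$\left(\frac n{(4r\log n)^8}\right)^{r}\ \le\ \mathrm{rev}(\mathcal D_{n,r})\ \le\ (2n+1)^r .$$

*The lower bound holds in expectation for randomised strategies, and already for targets that are decision lists with at most $2r-1$ single-atom conditions.*

*Proof.* For the upper bound we use Valiant's elimination method [21]. Choose for $\delta$ the disjunction of all terms of at most $r$ literals that no past negative case satisfies. There are at most $(2n+1)^r$ terms initially, including the empty one. The terms of the target are never eliminated. So only the unique positive rule can fail, and each failure eliminates a term.

For the lower bound, put $R=r\log n$ and $\kappa=\lfloor\log(n/(576R^7))\rfloor$. Then $1\le\kappa\le\log n$ and $M\le R$. By (6), we can assign distinct atoms among $a_1,\ldots,a_n$ to the features. For $x\in\Omega_M$, let $\hat x$ be the data case that lists the features true at $x$.

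By Lemma 5 with the trivial test, each $h\in G_M$ is computed by an $(r-1)$-list. Replacing features by atoms gives a decision list $\hat h$ with at most $2r-1$ conditions such that $\hat h(\hat x)=h(x)$. This list has a disjunctive normal form with one term for each positive rule and one for the final atom. Each term conjoins that atom with the negated conditions of the earlier negative rules, and so has at most $r$ literals. Thus we may take $\hat h\in\mathcal D_{n,r}$.

Put $B=(n/(4R)^8)^r\ge1$. Since $2^\kappa\ge n/(1152R^7)$ and $18\cdot1152<4^8$, Proposition 2 shows that every refiner on $\Omega_M$ has cost at least

$$2^{M-1}\theta^{r-1}=9M(2^\kappa\theta)^r\ge2B .$$

By Lemma 2, at least $2B-1\ge B$ revisions are needed. ∎

The hard targets have correct knowledge bases with at most $2r$ rules. There are $n^{O(r)}$ of them, so the halving algorithm [14] learns them with $O(r\log n)$ mistakes. The cost in Theorem 2 is therefore due to the locality of the repairs.

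The results apply to web page classification as discussed in [5]. In that setting the supply of keywords is unlimited, while each page contains few of them and the target depends on few.

**Corollary 1.** *Fix $k\ge1$. Let $H$ consist of all formulas that mention at most $k$ atoms from the infinite vocabulary, and let $X$ consist of the data cases with at most $s$ elements. As $s\to\infty$,*

$$s^{\lceil k/2\rceil-o(1)}\le\mathrm{rev}(H)\le O\big((s\log s)^k\big).$$

*Proof.* The lower bound is Theorem 2 with $n=s$ and $r=\lceil k/2\rceil$.

For the upper bound, we estimate the rank by weighted majority voting [15] with splitting of hypotheses [1]. A *guess* is a Boolean function of $k$ arguments together with an assignment of atoms to some of the arguments. Unassigned arguments are read as false. Put $\varepsilon=1/(2\log s)$, and give weight $(\varepsilon/(ks))^e$ to a guess with $e$ assigned arguments.

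Start with the $2^{2^k}$ guesses that assign nothing, and always conjecture the weighted majority, which is a formula. After a mistake on $x$, replace each guess that is wrong on $x$ by all of its extensions that assign an atom true in $x$ to one more argument. There are at most $ks$ of them, so the total weight is multiplied by at most $(1+\varepsilon)/2$.

Some guess always has the Boolean function of the target and a part of its assignment. Indeed, if such a guess is wrong on $x$, then one of the atoms it has yet to assign is true in $x$. Hence after $d$ mistakes,

$$2^d\le2^{2^k}(ks/\varepsilon)^k(1+\varepsilon)^d .$$

As $\varepsilon\le1/2$, this first gives $d=O(\log s)$. Then $(1+\varepsilon)^d=O(1)$, and so $2^d=O((s\log s)^k)$. Lemma 1 and Claim 2 of Theorem 1 complete the proof. ∎

Learning with irrelevant attributes has been studied extensively when hypotheses can be replaced freely, with finite or infinite vocabularies [3, 14]. Proposition 1 and Theorem 2 show that no RDR strategy achieves the logarithmic dependence on the number of attributes obtained there. Algorithms for nested differences [11] and hierarchical rule sets [12] produce rules with exceptions, but are not restricted to repairing the failed rule. Lu [16] characterises the classes learnable with finitely many mistakes, again with unrestricted updates.

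The closest lower bound we know of is that of Li [13]. For the class in Proposition 1, a deterministic learner that must always hold a consistent member of the class needs $n-1$ changes. That argument refutes the current atom and no other. It does not apply to RDR, whose hypotheses can be arbitrary formulas. It also fails for a learner that picks a random consistent atom at each change, which makes $O(\log n)$ expected changes on any fixed sequence. Proposition 1 holds despite both freedoms.

## 5 Conclusion and Further Work

We have replaced the finite vocabulary condition for the convergence of Ripple Down Rules by a strategy that converges on every target. We have also characterised the classes that admit an ordinal mind change bound, and found the exact worst-case relation between that bound and the bound for unrestricted learning. The lower bounds show that labelled cases alone cannot keep a knowledge base small, even when the target is very simple. Any general guarantee of compactness must rely on further assumptions, such as the expert's prior knowledge of relevant attributes, a favourable stream of cases, or occasional restructuring.

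Several questions remain. The exponent is determined for $\mathcal D_{n,r}$, but for arbitrary functions of $k$ attributes we have only placed it between $\lceil k/2\rceil$ and $k$. The strategy of Theorem 1 is not claimed to be computable for every class, and its conditions can be long. It would also be useful to know how many complete reconstructions of the knowledge base are needed to recover a logarithmic number of revisions.
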